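# Limits of Finite-Time Optimal Control by Noisy Traps in Active Baths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocconi, Alston and Bertrand found that a harmonic trap with rapidly fluctuating stiffness transports a probe most cheaply in a finite time, also under exponentially correlated forcing. We study how far this extends for a one-dimensional overdamped probe, a stiffness that follows a finite Markov chain, and an independent stationary force with spectrum $S(\omega)$. We prove finite-time optimality at every switching rate in two cases: for all spectra if the chain is reversible, and for all chains if $S$ is continuous and $S(\omega)/\omega$ is nonincreasing. The first condition cannot be relaxed to small cycle affinity, nor the second to monotonicity of $S(\omega)/\omega^\beta$ for any $\beta>1$. In each case we construct examples whose mean work tends to $-\infty$ with the duration. For positive stiffness, the extracted power is bounded in terms of the product of the chain's entropy production and the bath's departure from monotonicity. If all probe masses are admitted, a smooth spectrum forbids extraction by every stable trap exactly when $S(\omega)/\omega$ is nonincreasing.

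## Introduction

Whether a small system should be driven slowly depends on what it costs to wait. A steady trap holds a colloid in a thermal bath for free, so the least work needed to move it decreases with the time allowed [1]. If holding it consumes a power $P>0$, a protocol of duration $T$ pays an extra $PT$, and the best duration is finite. Trade-offs of this kind occur for stochastic protocols [2] and for active systems [3].

Cocconi, Alston and Bertrand [4] obtained such a cost from a harmonic trap whose stiffness follows a Markov chain. For fast switching, they found that $P$ is the variance of the stiffness times the variance of the probe position. They also considered an exponentially correlated force, as a model of an active bath. Finite-time optimality survived, although the limits of fast stiffness and fast forcing did not commute.

In a thermal bath, the second law fixes the sign of $P$ at every switching rate, and several stiffness processes have been solved exactly [5–7]. An active bath gives no such guarantee: it can deliver work under feedback [8] or under cycles of confinement [9]. The range of validity of the conclusion of Ref. [4] is therefore not evident.

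Here we show that, for an overdamped probe in one dimension, $P$ can be negative only if two things happen together. The stiffness chain must be irreversible, and the ratio $S(\omega)/\omega$ must increase somewhere, where $S$ is the force spectrum. Reversibility refers to the chain alone; the joint dynamics of trap and probe is out of equilibrium in either case. For a stiffness bounded below by $k_{\min}>0$, both requirements are contained in the inequality

$$
P\ \ge\ -\frac{\dot\Sigma\,\mathcal I}{4k_{\min}} .
$$

Here $\dot\Sigma$ is the entropy production rate of the chain, and $\mathcal I$ is the force variance that must be removed to make $S/\omega$ nonincreasing. No assumption is made on the speed or amplitude of the stiffness noise.

We then show that neither requirement has a margin. Chains with arbitrarily small cycle affinities extract work from suitable baths, and every bath with $S=o(\omega)$ at low frequency delivers work to a suitable chain. We also obtain a fast-switching formula that is uniform in the forcing frequency, and so covers the crossover between the two limits of Ref. [4]. Finally, we treat inertial probes.

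The form of the spectral condition is known from quantum thermodynamics. Alicki and Gelbwaser-Klimovsky [10] showed that a periodically modulated two-level system, weakly coupled to a stationary bath, yields no work if frequency divided by effective temperature is increasing. Brown, Friis and Huber [11] found the corresponding ordering condition for finitely many bosonic modes under Gaussian unitaries. We establish it for a randomly modulated Langevin probe at arbitrary damping, where there is no weak-coupling parameter, by combining the Manley–Rowe relation [12] with Ky Fan's minimum principle [13]. We know of no earlier counterpart of the result for reversible chains.

## Probe transport

We use the model of Ref. [4] with a general force,

$$
\dot x(t)=-k(t)\,[x(t)-\lambda(t)]+\xi(t). \tag{1}
$$

The stiffness equals $k_j$ when a stationary, irreducible, finite Markov chain is in state $j$. Throughout, the $k_j$ are nonnegative and not all equal. The rate from $l$ to $j$ is $\mathsf M_{jl}$, the columns of $\mathsf M$ sum to zero, and $\pi$ is the stationary law. We write $\bar k$ and $\sigma_k^2$ for the mean and variance of $k$, and $\mathbb 1_j$ for the indicator that the current state is $j$.

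The force $\xi$ is stationary, centred and independent of the chain. It need not be Gaussian. Its spectrum is even and nonnegative, with

$$
\mathbb E[\xi(t)\xi(0)]=\int_{-\infty}^{\infty}\frac{d\omega}{2\pi}\,S(\omega)e^{i\omega t},
\qquad
0<\int_0^\infty\frac{S(\omega)\,d\omega}{1+\omega^2}<\infty . \tag{2}
$$

We call any such force a *bath*. The two baths of Ref. [4] are $S=2D$ and $S=2D/(1+\omega^2\tau^2)$.

The trap centre is at $0$ for $t<0$, and the system is then stationary. A deterministic, piecewise smooth protocol, with jumps allowed, brings the centre to $\lambda_T$ at time $T$. The work is

$$
W[\lambda]=\int_0^T dt\,\dot\lambda\,k(\lambda-x)+\frac12\sum_{\text{jumps of }k}\Delta k\,(\lambda-x)^2, \tag{3}
$$

where a jump of $\lambda$ contributes the change in potential energy.

From any state, the chain has a positive probability of spending half of a unit time interval at positive stiffness. Hence there are constants $c_1,c_2>0$ such that

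$$
\mathbb E\Big[e^{-2\int_s^tk}\,\Big|\,\text{state at time }s\Big]\le c_1e^{-c_2(t-s)}. \tag{4}
$$

### The cost of waiting

Let $u$ be the solution of Eq. (1) with $\xi=0$ and $u(0)=0$. Given the stiffness path, $x-u$ is centred and does not depend on $\lambda$. The cross terms in Eq. (3) therefore average to zero, and

$$
\overline W[\lambda]=W_0[\lambda]+PT . \tag{5}
$$

Here $W_0$ is the mean work without forcing, and $P$ is the mean power consumed by the trap at rest.

The stationary response to the force $e^{i\omega t}$ is $e^{i\omega t}z(t)$, where

$$
z(t)=\int_{-\infty}^t ds\,e^{-\int_s^t(k+i\omega)},\qquad \dot z=1-(k+i\omega)z . \tag{6}
$$

Given the stiffness path, the variance of $x(t)$ is $\int|z(t)|^2S\,d\omega/2\pi$. It follows that

$$
P=\frac1\pi\int_0^\infty d\omega\,S(\omega)J(\omega),\qquad
J(\omega)=\frac12\sum_{j,l}(k_j-k_l)\,\mathsf M_{jl}\,\mathbb E\big[|z|^2\mathbb 1_l\big]. \tag{7}
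$$

Integrating the $s$-derivative of the exponential in Eq. (6) gives

$$
|1-i\omega z|=\Big|\int_{-\infty}^t ds\,k(s)\,e^{-\int_s^t(k+i\omega)}\Big|\le1 . \tag{8}
$$

Eqs. (4) and (8) imply $J=O\big(1/(1+\omega^2)\big)$, so Eq. (7) converges absolutely. Eq. (4) also makes $z$ analytic in mean square in a strip around the real $\omega$-axis. Thus $J$ is real-analytic.

### Optimal duration

Energy balance for $u$ reads

$$
W_0[\lambda]=\mathbb E\int_0^T\dot u^2\,dt+\frac12\,\mathbb E\big[k(T)(\lambda_T-u(T))^2\big]\ \ge0 .
$$

A single jump at time $T$ gives $W_0=\bar k\lambda_T^2/2$. The least work $W^*(T)$ over all protocols therefore satisfies

$$
PT\ \le\ W^*(T)\ \le\ PT+\frac{\bar k\lambda_T^2}{2}. \tag{9}
$$

If $P>0$, every protocol longer than $\bar k\lambda_T^2/(2P)$ is worse than an instantaneous one. This is what we mean by *finite-time optimality*. If $P<0$, then $W^*(T)\to-\infty$ and no optimal duration exists. It remains to determine the sign of $P$.

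## Reversible stiffness noise

We first express $J$ as two squares and a term that vanishes under detailed balance. Let $F_{jl}=\mathsf M_{jl}\pi_l$, which for $j\ne l$ is the stationary flux from $l$ to $j$. For complex functions of the state, set

$$
\langle\varphi,\psi\rangle=\sum_j\pi_j\varphi_j^*\psi_j,\qquad
(\mathsf L\varphi)_j=-\frac1{\pi_j}\sum_lF_{jl}\varphi_l .
$$

The operator $-\mathsf L$ generates the time-reversed chain, and

$$
\mathsf L1=0,\qquad\langle1,\mathsf L\varphi\rangle=0,\qquad
\operatorname{Re}\langle\varphi,\mathsf L\varphi\rangle=\frac12\sum_{j<l}(F_{jl}+F_{lj})|\varphi_j-\varphi_l|^2. \tag{10}
$$

The chain is reversible, $F_{jl}=F_{lj}$, exactly when $\mathsf L$ is self-adjoint.

Let $f(t)$ be a stationary, absolutely continuous functional of the past of the chain, with $f$ and $\dot f$ integrable. Stationarity gives

$$
0=\frac d{dt}\mathbb E[f\mathbb 1_j]=\mathbb E[\dot f\mathbb 1_j]+\sum_l\mathsf M_{jl}\,\mathbb E[f\mathbb 1_l].
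$$

For expectations conditioned on the current state, this is the standard differentiation formula (cf. Ref. [14])

$$
\mathbb E[\dot f\mid\cdot\,]=\mathsf L\,\mathbb E[f\mid\cdot\,]. \tag{11}
$$

Put $w_j=\mathbb E[|z|^2\mid j]$. Since the columns of $\mathsf M$ sum to zero, Eqs. (7) and (11) yield

$$
J=-\tfrac12\langle k,\mathsf Lw\rangle=-\mathbb E\big[k\operatorname{Re}(z^*\dot z)\big]. \tag{12}
$$

Inserting Eq. (6), we obtain

$$
J=\mathbb E|kz|^2-\operatorname{Re}\mathbb E[kz]\ \ge\ -\tfrac14 . \tag{13}
$$

Now let $\zeta_j=\mathbb E[z\mid j]$ and $V=\mathbb E[k^2|z-\zeta|^2]$, with $\zeta$ evaluated at the current state. By Eq. (11),

$$
(k+i\omega+\mathsf L)\zeta=1. \tag{14}
$$

Eq. (13) becomes $J=V+\operatorname{Re}\langle k\zeta,k\zeta-1\rangle$. Because $\langle k\zeta,\zeta\rangle$ is real, Eq. (14) reduces this to $J=V-\operatorname{Re}\langle k\zeta,\mathsf L\zeta\rangle$. Substituting $k\zeta=1-i\omega\zeta-\mathsf L\zeta$ and using Eq. (10), we arrive at the exact identity

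$$
J(\omega)=V+\|\mathsf L\zeta\|^2+\omega\operatorname{Im}\langle\zeta,\mathsf L\zeta\rangle . \tag{15}
$$

The last term vanishes for a reversible chain. The middle term is never zero: $\mathsf L\zeta=0$ would make $\zeta$ constant, and Eq. (14) would then make $k$ constant.

**Result 1.** *For the overdamped dynamics (1) with a reversible stiffness chain, $J(\omega)>0$ at every frequency. Hence $P>0$ in every bath.*

This covers all two-state traps, including the intermittent trap of Ref. [4], and all birth–death chains.

We shall need the size of $V$ for a general chain. Stationarity of $|z|^2$ gives $\mathbb E[k|z|^2]=\operatorname{Re}\langle\zeta,1\rangle$. Subtracting $\langle\zeta,k\zeta\rangle$ and using Eq. (14) gives $\mathbb E[k|z-\zeta|^2]=\operatorname{Re}\langle\zeta,\mathsf L\zeta\rangle$. Therefore

$$
k_{\min}\operatorname{Re}\langle\zeta,\mathsf L\zeta\rangle\le V\le k_{\max}\operatorname{Re}\langle\zeta,\mathsf L\zeta\rangle . \tag{16}
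$$

### Fast switching

We next allow any chain and replace $\mathsf M$ by $\mathsf M/\varepsilon$, as in Ref. [4]. We keep $\mathsf L$ for the unscaled operator. Let $g=k-\bar k$, and let $C_k(t)=\langle g,e^{-t\mathsf L}g\rangle$ be the unscaled stiffness autocovariance for $t\ge0$. Taking inverses on functions of zero mean, define

$$
R(\varpi)=-\int_0^\infty dt\,C_k'(t)\cos\varpi t=\operatorname{Re}\big\langle g,\mathsf L(\mathsf L+i\varpi)^{-1}g\big\rangle . \tag{17}
$$

Then $R(0)=\sigma_k^2$, and $\varpi^2R(\varpi)\to C_k''(0^+)$ as $\varpi\to\infty$.

Set $\varpi=\varepsilon\omega$. Let $\Pi$ project onto functions of zero mean, and let $\mathsf B=\mathsf L+\varepsilon\Pi k\Pi$ act on that subspace. By Eq. (10), the symmetric part of $\mathsf B$ is positive definite uniformly in $0\le\varepsilon\le1$. Hence $\|(\mathsf B\pm i\varpi)^{-1}\|=O\big(1/(1+|\varpi|)\big)$. The rescaled Eq. (14) is solved by

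$$
\zeta=\zeta_0(1-\varepsilon\varphi),\qquad
\varphi=(\mathsf B+i\varpi)^{-1}g,\qquad
\zeta_0^{-1}=\bar k+i\omega-\varepsilon\langle g,\varphi\rangle .
$$

In particular, $|\zeta_0|^2=(1+O(\varepsilon))/(\bar k^2+\omega^2)$. The rescaled Eqs. (15) and (16) give

$$
J=|\zeta_0|^2\Big[\Gamma+O\Big(\frac{\varepsilon}{1+\varpi^2}\Big)\Big],\qquad
\Gamma=\|\mathsf L\varphi\|^2+\varpi\operatorname{Im}\langle\varphi,\mathsf L\varphi\rangle .
$$

To control $\Gamma$ at large $\varpi$, introduce the real vector $b=(\mathsf B^2+\varpi^2)^{-1}g$. Then $\varphi=\mathsf Bb-i\varpi b$, and

$$
\Gamma=\|\mathsf{LB}b\|^2+\varpi^2\big(\|\mathsf Lb\|^2+\langle b,\mathsf{LB}b\rangle-\langle\mathsf Bb,\mathsf Lb\rangle\big).
$$

Both $b$ and its $\varepsilon$-derivative at fixed $\varpi$ are $O\big(1/(1+\varpi^2)\big)$. The same therefore holds for $\Gamma$ and $\partial_\varepsilon\Gamma$. At $\varepsilon=0$ we have $\Gamma=\operatorname{Re}\langle(\mathsf L+i\varpi)\varphi,\mathsf L\varphi\rangle=R(\varpi)$. This proves the following.

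**Result 2.** *For Eq. (1) with rate matrix $\mathsf M/\varepsilon$, as $\varepsilon\to0$ and uniformly in $\omega$,*

$$
(\bar k^2+\omega^2)\,J(\omega)=R(\varepsilon\omega)+O\Big(\frac{\varepsilon}{1+\varepsilon^2\omega^2}\Big). \tag{18}
$$

For a fixed bath, dominated convergence shows that $P$ tends to $\sigma_k^2$ times the position variance in a static trap of stiffness $\bar k$. This recovers the cost found in Ref. [4]. For baths that reach frequencies of order $1/\varepsilon$, the whole autocovariance matters:

- If $R>0$ everywhere and $C_k''(0^+)>0$, then $(1+\varpi^2)R$ is bounded away from zero. For all sufficiently small $\varepsilon$, every bath then has $P>0$.
- If $R(\varpi_0)<0$ for some $\varpi_0$, then $J<0$ on a band around $\varpi_0/\varepsilon$ for each sufficiently small $\varepsilon$. Adding enough weight in this band to any given spectrum, thermal or otherwise, makes $P<0$.

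The second case applies whenever $C_k''(0^+)<0$.

As an example, take an intermittent trap that passes briefly through half power when it switches on. The stiffness cycles through $0\to1\to2\to0$, with rates $1$, $\rho$ and $1$. The flux is $F=\rho/(2\rho+1)$, and

$$
C_k''+(\rho+2)C_k'+(2\rho+1)C_k=0,\qquad C_k(0)=2F,\qquad C_k'(0^+)=-3F .
$$

A Laplace transform gives

$$
R(\varpi)=F\,\frac{2(2\rho+1)^2-(\rho-4)\varpi^2}{(2\rho+1-\varpi^2)^2+(\rho+2)^2\varpi^2}. \tag{19}
$$

For $\rho>4$ this is negative at high frequency. One short-lived state added to the intermittent trap is thus enough to make the work unbounded below in a suitable bath.

### Weakly irreversible chains

The one-way transitions in this example are not needed. For any chain,

$$
C_k''(0^+)=\langle k,\mathsf L^2k\rangle=\sum_j\frac1{\pi_j}\Big[\sum_{l\ne j}F_{jl}(k_l-k_j)\Big]\Big[\sum_{l\ne j}F_{lj}(k_l-k_j)\Big]. \tag{20}
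$$

Suppose that the chain is irreversible. Then some state $j$ has different incoming and outgoing flux vectors, $(F_{jl})_{l\ne j}$ and $(F_{lj})_{l\ne j}$, although their sums are equal. Choose positive values $k_l$, $l\ne j$, whose averages with these two sets of weights differ. Take $k_j$ to be the midpoint of the two averages. The $j$th term of Eq. (20) is then negative.

Now multiply all rates out of $j$ by $\rho$. Up to a common normalisation, this divides $\pi_j$ by $\rho$ and leaves the other probabilities and all fluxes unchanged. For large $\rho$ the $j$th term dominates, so $C_k''(0^+)<0$ and Result 2 applies.

The affinity of a cycle is the logarithm of the ratio between the products of its forward and backward rates. Rescaling all exit rates of a state changes no affinity.

**Result 3.** *For every irreversible chain, one can choose its mean holding times, positive stiffness values and a bath so that $P<0$ for Eq. (1). The jump probabilities and cycle affinities are unchanged. In particular, reversibility in Result 1 cannot be replaced by any positive bound on the affinities.*

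## Arbitrary stiffness noise

We now place the condition on the bath. For later use we keep a mass $m\ge0$ in the equation for the trap at rest,

$$
m\ddot x+\dot x+k(t)x=\xi(t),\qquad \chi(s)=\frac1{ms^2+s+\bar k}. \tag{21}
$$

We call the trap *stable* if Eq. (4) holds with the exponential replaced by the squared norm of the fundamental matrix of Eq. (21). This is automatic for $m=0$. For $m>0$ it holds whenever the $k_j$ are close enough to $\bar k$.

For a stable trap with impulse response $h(t,s)$, set $z(t)=\int_{-\infty}^th(t,s)e^{-i\omega(t-s)}ds$. Eqs. (7) and (12) did not use the equation of motion, so they remain valid. Stability again makes $J$ real-analytic, and one integration by parts in $s$ gives $J=O\big(1/(1+\omega^2)\big)$.

### A sum rule

Although $J$ can change sign, we shall prove that for every stable trap

$$
\Psi(a)\equiv\int_0^a d\omega\,\omega J(\omega)\ \ge0\qquad\text{for all }a>0. \tag{22}
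$$

*Periodic stiffness.* First let $k(t)$ be deterministic, piecewise constant and of period $\Theta$. Assume that $-1$ is not an eigenvalue of its monodromy matrix. Consider complex forces $f=\sum_\nu f_\nu e^{i\nu t}$ with finitely many terms, where $\nu$ runs over the odd multiples of $\pi/\Theta$. Each has a unique response with $x(t+\Theta)=-x(t)$.

Define the outgoing wave $y=f-2\dot x$. Its Fourier coefficients obey

$$
|y_\nu|^2-|f_\nu|^2=4\nu\big[\nu|x_\nu|^2-\operatorname{Im}(x_\nu^*f_\nu)\big].
$$

Multiply the equation of motion by $x^*$, average over a period and take the imaginary part. The mass and stiffness terms are real, so $\sum_\nu\nu|x_\nu|^2=\operatorname{Im}\sum_\nu x_\nu^*f_\nu$. This gives the Manley–Rowe relation

$$
\sum_\nu\frac{|y_\nu|^2}{\nu}=\sum_\nu\frac{|f_\nu|^2}{\nu}. \tag{23}
$$

Multiplying instead by $\dot x^*$ and taking the real part gives the work per period,

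$$
\mathcal W[f]\equiv\frac12\sum\Delta k\,|x|^2
=\int_0^\Theta dt\,\big[|\dot x|^2-\operatorname{Re}(\dot x^*f)\big]
=\frac\Theta4\sum_\nu\big(|y_\nu|^2-|f_\nu|^2\big). \tag{24}
$$

Let $\omega_1<\dots<\omega_N$ be the $N$ smallest positive frequencies, and let $y^{(p)}$ be the outgoing wave for $f=e^{i\omega_pt}$. Define a matrix with $N$ columns by

$$
\mathsf U_{\nu p}=\sqrt{\omega_p/\nu}\;y^{(p)}_\nu,\qquad\nu>0 .
$$

Apply Eq. (23) to $f=\sum_pc_p\sqrt{\omega_p}\,e^{i\omega_pt}$. The terms with $\nu<0$ on its left side are nonpositive, so $\|\mathsf Uc\|\ge\|c\|$ for all $c\in\mathbb C^N$.

All $N$ singular values of $\mathsf U$ are thus at least one. Hence $\mathsf{UU}^\dagger\ge\mathsf Q$, where $\mathsf Q$ is the orthogonal projection onto the range of $\mathsf U$. The diagonal entries of $\mathsf Q$ lie in $[0,1]$ and sum to $N$. It follows that

$$
\sum_p\omega_p\sum_\nu|y^{(p)}_\nu|^2
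\ \ge\ \sum_{\nu>0}\nu\,(\mathsf{UU}^\dagger)_{\nu\nu}
\ \ge\ \sum_{\nu>0}\nu\,\mathsf Q_{\nu\nu}
\ \ge\ \sum_p\omega_p .
$$

By Eq. (24), this says that

$$
\sum_{p=1}^N\omega_p\,\mathcal W[e^{i\omega_pt}]\ge0 . \tag{25}
$$

*A single cycle.* Fix a path of the chain on $[0,T]$ and set $k=\bar k$ outside this interval. Let $x_\omega$ be the response to $e^{i\omega t}$ that equals $\chi(i\omega)e^{i\omega t}$ for $t\le0$. Put $Q_T(\omega)=\frac12\sum\Delta k\,|x_\omega|^2$, including the jumps at $0$ and $T$. This is a continuous function of $\omega$.

Now repeat the stretch $[0,\Theta)$ periodically, with $\Theta>T$. Let $X$ be the state of a response to $e^{i\omega t}$ minus the state of $\chi(i\omega)e^{i\omega t}$. The state means $x$ if $m=0$, and $(x,\dot x)$ otherwise. Then

$$
X(T)=\Phi X(0)+d(\omega),\qquad X(\Theta)=\mathsf E\,X(T).
$$

Here $\Phi$ is fixed, $d$ is continuous, and $\mathsf E$ is the propagator of the static trap over the time $\Theta-T$.

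As $\Theta\to\infty$ we have $\mathsf E\to0$. The monodromy matrix $\mathsf E\Phi$ therefore tends to zero, and Eq. (25) applies. Moreover, the condition $X(\Theta)=-X(0)$ forces $X(0)\to0$ uniformly over the frequencies $\omega_p\le a$. Thus $\mathcal W[e^{i\omega_pt}]-Q_T(\omega_p)\to0$ uniformly over these frequencies. Multiplying Eq. (25) by $2\pi/\Theta$ and passing to the limit of the Riemann sum gives

$$
\int_0^ad\omega\,\omega\,Q_T(\omega)\ge0 . \tag{26}
$$

*Averaging over the chain.* On $[0,T]$, the difference $x_\omega-e^{i\omega t}z$ solves the homogeneous equation. Its initial state depends only on the past and is bounded in mean square for $\omega\le a$. By the Markov property and stability, it decays exponentially in mean square. The two end jumps have bounded mean cost. Hence $\mathbb E\,Q_T(\omega)=TJ(\omega)+O(1)$ uniformly on $[0,a]$. Averaging Eq. (26), dividing by $T$ and letting $T\to\infty$ proves Eq. (22).

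*Consequence for the power.* Suppose that $n(\omega)=S(\omega)/\omega$ is nonincreasing on $(0,\infty)$. For $s>0$, the set $\{n>s\}$ is an interval, possibly empty, with endpoints $0$ and $a(s)$. Eq. (2) ensures that $a(s)$ is finite. Fubini's theorem gives

$$
P=\frac1\pi\int_0^\infty ds\,\Psi\big(a(s)\big)\ \ge0 . \tag{27}
$$

For strictness, take $\omega=0$, where $z$ is real and $kz=1-\dot z-m\ddot z$. Eq. (12) and stationarity give $J(0)=\mathbb E\,\dot z^2$. This is positive, since a constant $z$ cannot satisfy $k(t)z=1$ at all times. The analytic function $\Psi$ therefore has only isolated zeros. If $S$ is continuous, then $n(a(s))=s$ for $0<s<n(0^+)$, so $a$ is injective there. The integrand in Eq. (27) is then positive for all but countably many such $s$.

**Result 4.** *If $S(\omega)/\omega$ is nonincreasing on $(0,\infty)$, then $P\ge0$ for every $m\ge0$ and every stable trap. If $S$ is also continuous on $(0,\infty)$, then $P>0$.*

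This includes exponentially correlated forces, with or without an added thermal force. Such correlations are shared by active Ornstein–Uhlenbeck, run-and-tumble and active Brownian forcing [15]. In the active bath of Ref. [4], finite-time optimality of overdamped transport therefore holds for every chain and at every switching rate.

### Steeper spectra

To show that the power of $\omega$ in Result 4 cannot be raised, take $k=\bar k+\delta g$, with $g$ centred and $\delta$ small. Let $h_0$ be the impulse response of the static trap, whose Laplace transform is $\chi$. Then

$$
z(t)=\chi(i\omega)-\delta\int_0^\infty ds\,h_0(s)e^{-i\omega s}g(t-s)z(t-s).
$$

Since $h_0$ is integrable, the iteration of this equation converges uniformly in the path and in $\omega$. Using $\mathbb E[g(t-s)\mid\cdot\,]=e^{-s\mathsf L}g$, we find

$$
w=|\chi(i\omega)|^2\big[1-2\delta\operatorname{Re}\chi(i\omega+\mathsf L)g+O(\delta^2)\big].
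$$

Eq. (12) now gives, uniformly in $\omega$,

$$
J=\delta^2|\chi(i\omega)|^2\Big[\operatorname{Re}\big\langle g,\mathsf L\,\chi(i\omega+\mathsf L)g\big\rangle+O(\delta)\Big]. \tag{28}
$$

Choose a ring of $N\ge3$ states, with jumps $j\to j+1$ at rate $N\Omega/2\pi$, and let $g_j=\sqrt2\cos(2\pi j/N)$. Then $g$ has equal weights on two orthogonal eigenvectors of $\mathsf L$. Their eigenvalues are $(N\Omega/2\pi)(1-e^{\mp2\pi i/N})$, which tend to $\pm i\Omega$ as $N\to\infty$.

Write $A(\omega)=-\operatorname{Im}\chi(i\omega)=\omega|\chi(i\omega)|^2$. The leading term in the bracket of Eq. (28) tends to $\frac\Omega2[A(\omega+\Omega)-A(\omega-\Omega)]$. Since $\chi$ is bounded on the closed right half-plane and $A'$ is bounded, dominated convergence yields

$$
\lim_{\Omega\to0}\,\lim_{N\to\infty}\,\lim_{\delta\to0}\frac{\pi P}{\delta^2\Omega^2}
=Z\equiv\int_0^\infty d\omega\,S(\omega)\,|\chi(i\omega)|^2A'(\omega). \tag{29}
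$$

Up to normalisation, $Z$ is the friction coefficient for slow changes of stiffness [3,16]. Whenever $Z<0$, some finite ring with positive stiffness is stable and has $P<0$.

For $m=0$, introduce

$$
H(\bar k)=\bar k^2\int_0^\infty\frac{S(\omega)\,d\omega}{(\bar k^2+\omega^2)^2}>0 .
$$

Differentiation gives

$$
Z=\int_0^\infty d\omega\,S(\omega)\frac{\bar k^2-\omega^2}{(\bar k^2+\omega^2)^3}=-\frac{H'(\bar k)}{2\bar k}. \tag{30}
$$

For every $\eta>0$,

$$
H(\bar k)\le\frac12\sup_{0<\omega\le\eta}\frac{S(\omega)}\omega+\bar k^2\int_\eta^\infty\frac{S(\omega)}{\omega^4}\,d\omega .
$$

If $S=o(\omega)$ at low frequency, it follows that $H\to0$ as $\bar k\to0$. Being positive, $H$ must then increase somewhere, and there $Z<0$.

In particular, $S=|\omega|^\beta e^{-|\omega|}$ admits a trap with $P<0$ for every $\beta>1$. Since $P$ is linear in $S$, this remains true after adding a small thermal part $2D$. The ratio $S/\omega^\beta=2D\omega^{-\beta}+e^{-\omega}$ is decreasing.

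**Result 5.** *For the overdamped dynamics (1), every bath with $S(\omega)=o(\omega)$ as $\omega\to0^+$ admits a finite chain of positive stiffness values with $P<0$. For every $\beta>1$, there is also such a chain for a bath with a positive thermal part and with $S(\omega)/\omega^\beta$ decreasing.*

### Bound on the extracted power

The conditions on the chain and on the bath can be combined. Define

$$
S^\flat(\omega)=\omega\inf_{0<\nu\le\omega}\frac{S(\nu)}\nu,\qquad
\mathcal I=\frac1\pi\int_0^\infty d\omega\,\big[S(\omega)-S^\flat(\omega)\big].
$$

Thus $S^\flat$ is the largest spectrum below $S$ whose ratio to $\omega$ is nonincreasing, and $\mathcal I$ is the force variance carried by the remainder. The entropy production rate of the chain alone is [17]

$$
\dot\Sigma=\sum_{j<l}(F_{jl}-F_{lj})\ln\frac{F_{jl}}{F_{lj}} .
$$

Let $m=0$ and $\omega>0$, and put $\psi=\zeta-1/(i\omega)$. Eq. (8) gives $|\omega\psi_j|\le1$. By Eq. (10), $\langle\zeta,\mathsf L\zeta\rangle=\langle\psi,\mathsf L\psi\rangle$, so

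$$
\big|\omega\operatorname{Im}\langle\zeta,\mathsf L\zeta\rangle\big|
=\Big|\sum_{j<l}(F_{jl}-F_{lj})\operatorname{Im}\big[\omega\psi_j^*(\zeta_l-\zeta_j)\big]\Big|
\le\sum_{j<l}|F_{jl}-F_{lj}|\,|\zeta_l-\zeta_j| .
$$

Suppose that $k_{\min}>0$. Insert this bound and Eq. (16) into Eq. (15), and minimise over $|\zeta_l-\zeta_j|$ on each edge. This gives

$$
J\ \ge\ -\frac1{2k_{\min}}\sum_{j<l}\frac{(F_{jl}-F_{lj})^2}{F_{jl}+F_{lj}}\ \ge\ -\frac{\dot\Sigma}{4k_{\min}} . \tag{31}
$$

The last step uses $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$, as is usual in power–dissipation trade-offs [18].

The contribution of $S^\flat$ to Eq. (7) is nonnegative by Eq. (27). We bound the contribution of $S-S^\flat$ by Eqs. (13) and (31).

**Result 6.** *For the overdamped dynamics (1) with $k_{\min}>0$, in every bath,*

$$
P\ \ge\ -\frac{\mathcal I}{4}\,\min\Big\{1,\frac{\dot\Sigma}{k_{\min}}\Big\}, \tag{32}
$$

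*where the right side is read as zero if $\dot\Sigma=0$.*

### Extension to inertial probes

Inertia lets the probe respond to a narrow band of frequencies, and this makes the spectral condition necessary. Let $S$ be continuously differentiable on $(0,\infty)$, and suppose that $n=S/\omega$ has $n'(\omega_0)>0$. Fix a compact interval $I\subset(0,\infty)$ around $\omega_0$ on which $n'>0$. Set $\bar k=m\omega_0^2$ and let $m\to\infty$. Then

$$
A(\omega)=\frac{\omega}{m^2(\omega_0^2-\omega^2)^2+\omega^2}.
$$

Outside $I$ we have $|\chi(i\omega)|^2=O\big(m^{-2}(1+\omega^2)^{-2}\big)$ and $A'=O(m^{-2})$. This region contributes $O(m^{-4})$ to $Z$. On $I$ the integrand of Eq. (29) is $nAA'$, and the boundary terms in an integration by parts are also $O(m^{-4})$. Hence

$$
Z=-\frac12\int_Id\omega\,n'(\omega)A(\omega)^2+O(m^{-4}).
$$

On $|\omega-\omega_0|\le1/m$, the function $A$ is bounded below by a positive constant independent of $m$. The integral is therefore at least a positive multiple of $1/m$, and $Z<0$ for large $m$. Together with Result 4, this gives an exact criterion.

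**Result 7.** *Let $S$ satisfy Eq. (2) and be continuously differentiable on $(0,\infty)$. Then $P\ge0$ for all masses $m\ge0$ and all stable traps if and only if $S(\omega)/\omega$ is nonincreasing.*

By contrast, Result 1 fails for every $m>0$. For a symmetric two-state chain with switching rate $r$, the leading term of Eq. (28) has the sign of $\operatorname{Re}\chi(2r+i\omega)$. This is the sign of $m(4r^2-\omega^2)+2r+\bar k$, which is negative at high frequency.

## Conclusion

For an overdamped probe in a one-dimensional harmonic trap, the finite-time optimality found in Ref. [4] extends well beyond fast switching and exponential correlations. It holds in every bath if the stiffness chain is reversible. It holds for every chain if the spectrum is continuous and $S(\omega)/\omega$ is nonincreasing.

Neither statement survives an allowance for small cycle affinities or for a larger spectral exponent. When both conditions fail, the noisy trap can act as an engine, and waiting yields work. This happens already for a rapidly switching three-state trap. Once the bath is as fast as the controller, the mean and variance of the stiffness no longer determine even the sign of the cost.

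Two questions remain open. We do not know the best constant in Eq. (32). We have also not characterised all spectra that forbid extraction when the mass is fixed at zero. Monotonicity of $S/\omega$ is sufficient for this. A necessary condition is $Z\ge0$ for all $\bar k$, which by Eq. (30) says that the position variance in a static trap is a convex function of $\ln\bar k$. A measured violation of this convexity would show that some noisy trap extracts work from the bath.
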